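# Root-n Inference on Risk Terms in Location–Scale Regressions with a Slowly Converging Variance Estimate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study regressions in which an unknown conditional variance enters the conditional mean. The standardized errors are independent of the conditioning information, and their law is unknown with a finite fourth moment. The regressors are bounded and not collinear. The variance is continuously distributed and bounded away from zero and infinity, and its coefficient is not zero.

Under these conditions the coefficient can be estimated at rate √n, with a normal limit, from any out-of-sample variance estimate that converges uniformly at a given polynomial rate, however slow. With a kernel estimate this covers any number d of conditioning variables and any Hölder exponent s > 0. For s < d/4, locally uniform √n estimation becomes impossible if the standard deviation replaces the variance, or if independence is weakened to two conditional moments.

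For smooth error densities we also find the exact efficiency bound as a function of the rate of the variance estimate, boundary rates excepted. It is a step function, with infinitely many steps at the normal law.

## 1. Introduction

In many economic relationships the average of a variable depends on its variability. Investors ask a premium for bearing risk, and earnings may be related to their own dispersion. A common specification is

$$(1.1)\qquad y_t=x_t'\gamma+\lambda\,g(V_t)+V_t^{1/2}\varepsilon_t ,$$

where $V_t$ is the conditional variance and $g(V)$ is $V$, $\log V$ or $V^{1/2}$. Economic theory rarely gives the form of $V_t$, so one would like to learn $\lambda$ without choosing one.

Singh, Ullah and Carter (1985, Section 5.2) attempted this by inserting a kernel estimate of $V_t$ into an earnings equation. Engle, Lilien and Robins (1987) used a parametric variance. Pagan and Ullah (1988) examined the errors caused by proxies for risk and proposed instrumental variables. The difficulty with the nonparametric approach is that variance estimates converge slowly when there are many conditioning variables. The standard theory of two-step estimation asks for a rate faster than $n^{-1/4}$ (Newey 1994; Chernozhukov et al. 2018). In closely related variance problems, no method attains √n when the smoothness is below $d/4$ (Robins et al. 2009; Shen et al. 2020; Aronow and Lopatto 2026).

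Moment conditions that are insensitive to a nuisance parameter to higher order offer a way forward. Waterman and Lindsay (1996) and Bonhomme, Jochmans and Weidner (2024) obtain them by projection when the likelihood is known, and we use their projection idea. Evdokimov and Zeleneev (2023) use related expansions for small measurement errors. The closest results with an unknown error law are those of Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025). These concern the partially linear model and require non-normal treatment noise. For errors known to be normal, the theory of variance–mean mixtures is also available (Belomestny and Panov 2018). We know of no √n result for (1.1), with an unknown error law, below the $d/4$ threshold.

We show that no such threshold exists for $g(V)=V$ or $\log V$, provided that $\lambda\ne0$, the variance is continuously distributed, and the errors are i.i.d. and independent of the conditioning information. Beyond this we need four moments and the usual boundedness and rank conditions.

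The reason is geometric. An error in the variance estimate moves the standardized residual by a small affine map. To first order this map fixes one point, which we call the *pivot*. If all observations have the same pivot, as happens for $g(V)=V^{1/2}$, the estimation error can be mistaken for a change in the law of $\varepsilon_t$. If the pivot is continuously distributed, the two can be told apart at every order. The main step is to prove this for every error law, with no exceptional families.

The estimator is constructed in Section 2, for a general location–scale model. Section 3 gives its limiting distribution, confidence intervals, two impossibility results and the efficiency bound. Section 4 contains the proofs, and Section 5 discusses some econometric models.

## 2. Estimators of the risk coefficient and the error distribution

Consider the model

$$(2.1)\qquad y_t=m(x_t,\eta_t,\beta)+\sigma(x_t,\eta_t,\beta)\,\varepsilon_t,\qquad t=1,\dots,n .$$

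The functions $m$ and $\sigma$ are known, $\beta$ is a parameter vector, and the scalar $\eta_t$ is not observed. The law $F$ of $\varepsilon_t$ is unknown, with mean 0 and variance 1. We write $Fh=\int h\,dF$. In (1.1), $\eta_t=V_t$ and $\beta=(\gamma',\lambda)'$.

We are given preliminary estimates $\hat\eta_t$ and $\tilde\beta$. Put

$$w_t=(x_t,\hat\eta_t),\qquad \Delta_t=\eta_t-\hat\eta_t,\qquad e_t(b)=\frac{y_t-m(w_t,b)}{\sigma(w_t,b)} .$$

Subscripts on $m$ and $\sigma$ denote derivatives. For $w=(x,\eta)$ define the affine function $\ell_w$ and its zero, the pivot:

$$(2.2)\qquad \ell_w(e)=\frac{m_\eta+\sigma_\eta e}{\sigma},\qquad \pi(w)=-\frac{m_\eta}{\sigma_\eta}\in\mathbb R\cup\{\infty\}.$$

**Operators.** Let $\mathcal P_j$ be the polynomials of degree at most $j$, and let $\partial=d/de$. Let $\mathcal U_j$ be the space of operators $\sum_{i=0}^jP_i(e)\partial^i$ with $P_i\in\mathcal P_i$. We call $P_j$ the top coefficient. The space $\mathcal U_j$ has dimension $\binom{j+2}{2}$, and $\mathcal U_i\,\mathcal U_j\subset\mathcal U_{i+j}$. Define

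$$(T_{w,i}h)(e)=\frac{d^i}{du^i}\,h\!\left(\frac{m(x,\eta+u,\beta)+\sigma(x,\eta+u,\beta)e-m(w,\beta)}{\sigma(w,\beta)}\right)\bigg|_{u=0}.$$

By the chain rule, the coefficient of $\partial^l$ in $T_{w,i}$ is a sum of products of $l$ affine functions. Thus $T_{w,i}\in\mathcal U_i$, and its top coefficient is $\ell_w^{\,i}$. We also use the row vector of operators $T_{w,\beta}=\sigma^{-1}(m_\beta+\sigma_\beta e)'\partial$.

**Test functions.** Fix an order $k\ge1$, a number $\tau>0$, and distinct centres $u_1,\dots,u_M$, where $M\ge\binom{k+2}{2}$. The centres may be drawn once from a normal distribution. With $\varphi_u(e)=\exp\{-(e-u)^2\}$, let

$$\mathcal H_r=\mathcal P_2+\operatorname{span}\{e^i\varphi_{u_j}(e):\ 0\le i\le 2kr,\ j\le M\},\qquad r=0,\dots,k .$$

Every operator in $\mathcal U_k$ maps $\mathcal H_r$ into $\mathcal H_{r+1}$. The functional $F$ is known on $\mathcal P_2$, and all our estimates of $F$ agree with it there.

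**The updating step.** Take a basis $1,h_1,\dots,h_J$ of $\mathcal H_r$ with $h_1=e$ and $h_2=e^2-1$. Put $\mathbf h=(h_1,\dots,h_J)'$ and $\theta=(\beta',Fh_3,\dots,Fh_J)'$. Let $E_0$ consist of the last $J-2$ columns of the identity matrix of order $J$. Define

$$B(w)=\big[F(T_{w,1}\mathbf h),\dots,F(T_{w,k}\mathbf h)\big],\qquad D(w)=\big[F(T_{w,\beta}\mathbf h),\ E_0\big].$$

For a positive definite matrix $W$, let $\kappa=\det(B'WB)$ and

$$(2.3)\qquad Q=\frac{\kappa}{\kappa+\tau}\Big\{W-WB(B'WB)^{-1}B'W\Big\},$$

with $Q=0$ when $\kappa=0$. The matrix in braces lies between $0$ and $W$, so $Q$ is continuous. The adjugate formula for the inverse then shows that $Q$ is a $C^\infty$ function of $(B,W)$. Always $QB=0$.

Suppose that we have an estimate $\beta^*$, and an estimate $F^*$ of $F$ on $\mathcal H_{r+1}$. These determine $\theta^*$ and the matrices $B_t^*,D_t^*,Q_t^*$ at $w_t$. The update is

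$$(2.4)\qquad \theta^{**}=\theta^*+\Big(\sum_tD_t^{*\prime}Q_t^*D_t^*\Big)^{-1}\sum_tD_t^{*\prime}Q_t^*\big\{\mathbf h(e_t(\beta^*))-F^*\mathbf h\big\}.$$

This weighted regression gives a new estimate of $\beta$, and a new estimate of $F$ on the smaller space $\mathcal H_r$.

**The estimator.** Start from $\tilde\beta$. Estimate $F$ on $\mathcal H_k$ by averaging each function $e^i\varphi_{u_j}$ over the residuals $e_t(\tilde\beta)$. Apply (2.4) for $r=k-1,\dots,0$, and call the final estimate of $\beta$ by $\hat\beta$. Use the identity weight matrix except in the last step. In that step use any $\hat W$ that converges in probability to a positive definite $W$. If a step is undefined, set $\hat\beta=\tilde\beta$.

Let $\hat\Omega$ be the sample covariance matrix of $\mathbf h(e_t(\tilde\beta))$ for $r=0$. With the matrices of the last step, put

$$\hat\Gamma=\frac1n\sum_tD_t^{*\prime}Q_t^*D_t^*,\qquad \hat\Sigma=\hat\Gamma^{-1}\Big(\frac1n\sum_tD_t^{*\prime}Q_t^*\hat\Omega Q_t^*D_t^*\Big)\hat\Gamma^{-1}.$$

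**Kernel starting values.** Suppose that in (1.1) $x_t=x(z_t)$ and $V_t=V(z_t)$, with $z_t\in[0,1]^d$ observed and $V$ taking values in a known interval $[\underline v,\bar v]\subset(0,\infty)$. Let $\hat M_{jt}$ be the average of $y_i^j$ over those $i<t$ with $\|z_i-z_t\|_\infty\le t^{-\nu}$. Set

$$(2.5)\qquad \hat V_t=\hat M_{2t}-\hat M_{1t}^2,\quad\text{truncated to }[\underline v,\bar v],$$

and $\hat V_t=\underline v$ if there is no such $i$. This is the variance estimator of Singh, Ullah and Carter, with a uniform kernel, computed from the preceding observations. Take for $\tilde\beta$ the least squares coefficients of $y_t$ on $x_t$ and $g(\hat V_t)$.

## 3. Distributional properties of the estimator, confidence intervals and lower bounds

### 3.1 Consistency and asymptotic normality

We use the following conditions.

**(A1)** For some filtration $(\mathcal F_t)$, the variables $x_t,\eta_t,\hat\eta_t$ are $\mathcal F_{t-1}$-measurable. The error $\varepsilon_t$ is $\mathcal F_t$-measurable, is independent of $\mathcal F_{t-1}$, and has a finite fourth moment. The $x_t$ lie in a compact set, and $\eta_t,\hat\eta_t$ lie in a compact interval. Near these sets and the true $\beta$, the functions $m$ and $\sigma$ are $C^\infty$, $\sigma>0$, and $(m_\eta,\sigma_\eta)\neq0$. The empirical distribution of $(x_t,\eta_t)$ converges weakly, in probability, to a nonrandom law $G$.

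**(A2)** For some $r_n\to0$ with $r_n\ge n^{-1/2}$,

$$\frac1n\sum_t|\Delta_t|^{k+1}=O_p(r_n^{k+1}),\qquad \tilde\beta-\beta=O_p(r_n).$$

**(A3)** Under $G$ the pivot $\pi(w)$ has no atoms. The matrix $\int\chi\chi'\,dG$ is nonsingular, where $\chi=\sigma_\eta m_\beta-m_\eta\sigma_\beta$.

The second part of (A3) is the usual local condition for identifying $\beta$ from the conditional mean and variance.

For $r=0$, let $\Omega=\operatorname{var}\mathbf h(\varepsilon_t)$ and

$$\Gamma=\int D'QD\,dG,\qquad \Sigma=\Gamma^{-1}\Big(\int D'Q\Omega QD\,dG\Big)\Gamma^{-1}.$$

Write $\Sigma_\beta$ and $\hat\Sigma_\beta$ for the blocks that correspond to $\beta$.

**Theorem 3.1.** *Let (A1)–(A3) hold. For Lebesgue-almost every choice of centres, $\Gamma$ is nonsingular, $\hat\Sigma\to\Sigma$ in probability, and*

$$(3.1)\qquad \hat\beta-\beta=O_p\big(n^{-1/2}+r_n^{k+1}\big).$$

*If $r_n^{k+1}=o(n^{-1/2})$, then*

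$$(3.2)\qquad \sqrt n(\hat\beta-\beta)\to N(0,\Sigma_\beta).$$

*These statements remain true, with centring at $\beta_n$, when the data generating process changes with $n$ as follows: $\beta_n\to\beta$; $F_n\to F$ weakly with $\varepsilon_t^4$ uniformly integrable; (A1) and (A2) hold with fixed compact sets and a fixed $G$; and (A3) holds at the limit.*

**Remark 3.1.** If $F$ is not discrete, $\Omega$ is nonsingular, because the test functions are analytic and linearly independent. Then $\Sigma$ is nonsingular too. Under (3.2), an asymptotic 95% confidence interval for $c'\beta$, $c\ne0$, is

$$c'\hat\beta\pm1.96\,(c'\hat\Sigma_\beta c/n)^{1/2}.$$

If $r_n=n^{-\alpha}$, it suffices to take $k+1>1/(2\alpha)$. The usual requirement $\alpha>1/4$ is the case $k=1$.

**Theorem 3.2.** *Consider (1.1) with $\lambda\ne0$, and with $g(V)=\log V$ or $g(V)=V^p$, $p\notin\{0,1/2\}$. Let $(z_t,\varepsilon_t)$ be i.i.d., with $\varepsilon_t$ independent of $z_t$ and $E\varepsilon_t^4<\infty$. The law of $z_t$ on $[0,1]^d$ need not have a density. Suppose that*

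- *$x(\cdot)$ and $V(\cdot)$ are Hölder continuous of order $s\in(0,1]$, and $\underline v\le V\le\bar v$;*
- *$V(z_t)$ has no atoms;*
- *$(x_t',g(V_t))$ has a nonsingular second moment matrix.*

*Choose $k+1>d/s$ and $1/\{2(k+1)s\}<\nu<1/(2d)$, and use the kernel starting values. Then, for almost every choice of centres, (3.2) holds and $\hat\Sigma$ is consistent.*

*The same is true along sequences in which $V_n\to V$ uniformly, with a common Hölder constant and values in $[\underline v,\bar v]$, and $(\beta_n,F_n)$ converges as in Theorem 3.1.*

**Remark 3.2.** At $\lambda=0$ the pivot is constant and (A3) fails. No correction is needed there: by (4.4) below, the least squares estimator $\tilde\beta$ is itself √n-asymptotically normal. The rule that reports $\tilde\beta$ if $|\tilde\lambda|\le n^{-1/4}$, and $\hat\beta$ otherwise, is therefore √n-asymptotically normal at every fixed $\lambda$. We do not claim uniformity as $\lambda\to0$.

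### 3.2 Two cases in which the √n rate is impossible

Neither the exclusion of $p=1/2$ nor the independence of the errors can be dropped from Theorem 3.2.

**Theorem 3.3.** *Let $z_t$ be i.i.d. uniform on $[0,1]^d$, let $\gamma=0$ be known, and let $0<s<d/4$. Consider i.i.d. observations from (1.1) in either of these cases:*

*(a) $g(V)=V^{1/2}$, and $\varepsilon_t$ is independent of $z_t$;*

*(b) $g(V)=V$, and independence is replaced by $E(\varepsilon_t\mid z_t)=0$ and $E(\varepsilon_t^2\mid z_t)=1$.*

*There are a constant $c>0$ and sets $\mathcal Q_n$ of such processes for which every estimator satisfies*

$$(3.3)\qquad \liminf_n\ \sup_{\mathcal Q_n}P\big(|\hat\lambda-\lambda|\ge c\,n^{-4s/(4s+d)}\big)\ge\tfrac14 .$$

*Uniformly over $\mathcal Q_n$, $\lambda\to1$; $V$ is bounded in the Hölder space $C^s$ and converges uniformly to $V_0(z)=1+z^{(1)}$, where $z^{(1)}$ is the first coordinate; and the conditional law of $\varepsilon_t$ tends to $N(0,1)$ with a bounded eighth moment.*

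### 3.3 The efficiency bound

We now determine the cost in variance of a slow preliminary estimate. As in Balakrishnan, Kennedy and Wasserman (2023), we treat that estimate as given and assume only a bound on its error.

Let $(z_t,\varepsilon_t)$ be i.i.d., with $z_t$ observed, uniform on $[0,1]^d$ and independent of $\varepsilon_t$. In (2.1) let $x_t=x(z_t)$, $\eta_t=\eta(z_t)$ and $\hat\eta_t=\eta_0(z_t)$. The functions $x$ and $\eta_0$ are known, and $\eta_0$ stays away from the ends of the interval in (A1).

Let $f$ be a positive continuous density with mean 0, variance 1 and a finite fourth moment. Assume that

$$(3.4)\qquad (a,b)\mapsto b^{-1}f\big((\cdot-a)/b\big)\big/f\quad\text{is }C^{k+1}\text{ into }L^2(f)\text{ near }(0,1).$$

The normal density qualifies. So do the standardized logistic density and the standardized Student densities with more than four degrees of freedom.

Let $\mathcal N_n$ be the set of processes with parameter $\beta$, measurable $\eta$ and standardized error density $\tilde f$ such that

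$$|\beta-\beta_0|\le n^{-\alpha},\qquad \sup|\eta-\eta_0|\le n^{-\alpha},\qquad \sup|\tilde f/f-1|\le n^{-\alpha}.$$

Let $p$ denote the conditional density of $y$ at $(\beta_0,f)$. Regard $S_\beta(w)=\partial_\beta p/p$ and $S_i(w)=\partial_\eta^ip/p$ as functions of the standardized error, hence as elements of $L^2(f)$. Define the matrix $I_k$ by

$$(3.5)\qquad b'I_kb=\inf_{\psi\in L^2(f),\ \psi\perp\mathcal P_2}\ \int\min_{a\in\mathbb R^k}\Big\|b'S_\beta(w)+\psi+\sum_{i=1}^ka_iS_i(w)\Big\|^2dG(w).$$

Thus $I_1$ is the ordinary semiparametric information, and $I_1\ge I_2\ge\cdots$.

**Theorem 3.4.** *In this setting let (A1) and (A3) hold at $(\beta_0,\eta_0,f)$, and let $1/(2k+2)<\alpha<1/(2k)$. Then $I_k$ is nonsingular, and for all $c\ne0$ and $u>0$,*

$$(3.6)\qquad \lim_n\ \inf_{\check\beta}\ \sup_{\mathcal N_n}P\big(\sqrt n\,|c'(\check\beta-\beta)|>u\big)=P\big(|N(0,c'I_k^{-1}c)|>u\big),$$

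*where the infimum is over all estimators. For the estimator of Section 2 with $\hat W=\hat\Omega^{-1}$, and almost every sequence of i.i.d. normal centres, $\Sigma_\beta\to I_k^{-1}$ as first $\tau\to0$ and then $M\to\infty$.*

*In (1.1) with $g(V)=V$, $\lambda\ne0$ and $f$ normal, $c'I_k^{-1}c$ increases strictly at infinitely many $k$.*

**Remark 3.3.** In the last case a sufficiently slow preliminary estimate still permits √n estimation, but the classical efficiency bound can no longer be attained.

## 4. Proofs of the Theorems in Section 3

We begin with three lemmas. Call $L\in\mathcal U_j$ *null* if $F(Lh)=0$ for every Schwartz function $h$. These are Stein operators with polynomial coefficients; see Gaunt, Mijoule and Swan (2019) for an algebraic treatment of such operators. Let $C_j\subset\mathcal P_j$ be the linear space of top coefficients of null operators in $\mathcal U_j$.

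**Lemma 4.1.** *If $F$ is not a point mass, then $\dim C_j\le j-1$ for every $j\ge1$.*

*Proof.* Suppose that $\dim C_j\ge j$. If $L$ is null, so are $L\partial$ and $L(e\partial)$. Hence $C_{j+1}\supset C_j+eC_j$. Multiplying an element of maximal degree in $C_j$ by $e$ takes it out of $C_j$, so $\dim C_{j+1}\ge j+1$. Thus $C_j$ and $C_{j+1}$ have codimension at most one in $\mathcal P_j$ and $\mathcal P_{j+1}$ respectively.

Choose $P$ with $\mathcal P_j=C_j+\mathbb RP$. The polynomials $P$ and $eP$ are linearly dependent modulo $C_{j+1}$. So $\ell P\in C_{j+1}$ for some nonzero affine function $\ell$. Since also $\ell C_j\subset C_{j+1}$, we obtain

$$\ell\,\mathcal P_j\subset C_{j+1}.$$

Put $X=\ell\partial$. For each $L\in\mathcal U_j$, the top coefficient of $LX\in\mathcal U_{j+1}$ lies in $C_{j+1}$. Therefore $LX$ is a null operator plus an element of $\mathcal U_j$. The finite-dimensional space of functionals $\{F\circ L:L\in\mathcal U_j\}$ is thus invariant under composition with $X$. It contains $F$. Consequently there is a nonzero polynomial $q$ such that $F(q(X)h)=0$ for all Schwartz $h$.

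Let $\phi_u$ be the flow defined by $d\phi_u/du=\ell(\phi_u)$, $\phi_0(e)=e$. Take $h\in C_c^\infty$ supported where $\ell\ne0$, and put $H(u)=F(h\circ\phi_u)$. Since $d(h\circ\phi_u)/du=X(h\circ\phi_u)$, we have $q(d/du)H=0$. A change of variable along each orbit gives

$$\int|H(u)|\,du\le\int|h(e)/\ell(e)|\,de<\infty .$$

The Fourier transform of $H$ is therefore continuous, and it vanishes off a finite set. Hence $H=0$, and in particular $Fh=0$. So $F$ is concentrated on the zero set of $\ell$, which has at most one point. This is a contradiction. □

**Lemma 4.2.** *For almost every choice of centres, any $L\in\mathcal U_k$ with $F(L\varphi_{u_j})=0$ for $j=1,\dots,M$ is null.*

*Proof.* The function $u\mapsto F(L\varphi_u)$ is the convolution of the tempered distribution $F\circ L$ with a Gaussian. It is real analytic. Taking Fourier transforms shows that it vanishes identically only if $L$ is null.

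As $L$ ranges over $\mathcal U_k$, these functions form a space of some dimension $R\le M$. Evaluate a basis of this space at $u_1,\dots,u_R$. The resulting determinant is analytic and not identically zero, so it is nonzero almost everywhere. □

Fix such centres from now on.

**Lemma 4.3.** *Under (A3), the following hold for each of the spaces $\mathcal H_r$.*

*(i) $B(w)$ has rank $k$ for $G$-almost every $w$.*

*(ii) If $D(w)v$ lies in the column space of $B(w)$ for $G$-almost every $w$, then $v=0$.*

*Consequently $\int D'QD\,dG$ is nonsingular.*

*Proof.* By a Vandermonde determinant, the $j$th powers of at most $j+1$ affine functions with distinct zeros in $\mathbb R\cup\{\infty\}$ are linearly independent.

(i) Suppose that $B(w)a=0$, and let $a_j$ be the last nonzero entry of $a$. By Lemma 4.2, $\sum_ia_iT_{w,i}$ is null. Hence $\ell_w^{\,j}\in C_j$. By Lemma 4.1 this can occur for at most $j-1$ values of the pivot. The pivot has no atoms, which proves (i).

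(ii) Write $v=(b',c_3,\dots,c_J)'$ and $D(w)v=B(w)a(w)$. Put

$$L_w=\sum_{i=1}^ka_i(w)T_{w,i}-T_{w,\beta}\,b .$$

Let $\Lambda$ be the linear functional on $\mathcal H_r$ that vanishes on $\mathcal P_2$ and has $\Lambda h_j=c_j$ for $j\ge3$. The hypothesis says that, for almost every $w$,

$$(4.1)\qquad F(L_wh)=\Lambda h\qquad\text{for all }h\in\mathcal H_r .$$

The right side does not depend on $w$. By Lemma 4.2, the differences $L_w-L_{w'}$ are null.

Fix $j\ge2$. Suppose that at $j+1$ points with distinct pivots the last nonzero entry of $a(w)$ is the $j$th. The top coefficients $a_j(w)\ell_w^{\,j}$ at these points are linearly independent. Their differences span a subspace of $C_j$ of dimension $j$, contrary to Lemma 4.1.

It follows that $a_2(w)=\dots=a_k(w)=0$ except at finitely many values of the pivot, and so almost everywhere. For such $w$ we have $L_w=(\alpha_0+\alpha_1e)\partial$. Taking $h=e$ and $h=e^2$ in (4.1) gives $\alpha_0=\alpha_1=0$. Hence $\Lambda=0$, and

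$$m_\beta'b=a_1m_\eta,\qquad \sigma_\beta'b=a_1\sigma_\eta .$$

So $\chi'b=0$ almost everywhere, and $b=0$ by (A3).

Finally, by (2.3),

$$v'D'QDv=\frac{\kappa}{\kappa+\tau}\,\min_a\,(Dv-Ba)'W(Dv-Ba).$$

The last assertion now follows from (i) and (ii). □

**Proof of Theorem 3.1.** We allow the process to change with $n$ and suppress the index on the true $\beta$ and $F$. Limits of matrices are evaluated at the limiting parameters.

Each test function is a quadratic plus a Schwartz function. Hence every derivative in $(a,b)$ of $h(a+b\varepsilon)$ is bounded by $C(1+\varepsilon^2)$, uniformly for $(a,b)$ in a compact subset of $\mathbb R\times(0,\infty)$. This justifies the expansions below. By Jensen's inequality, $n^{-1}\sum|\Delta_t|=O_p(r_n)$. The starting estimates of $\beta$ and of $F$ on $\mathcal H_k$ therefore have error $O_p(r_n)$.

*One update.* Suppose that $(\beta^*,F^*)$ has error $O_p(\rho_n)$, where $\rho_n=O(r_n)$. Write $B_t=B(w_t)$ and $D_t=D(w_t)$. Taylor's theorem in $\Delta_t$ gives

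$$\mathbf h(e_t(\beta))=F\mathbf h+B_ta_t+U_t+O(|\Delta_t|^{k+1}),\qquad a_t=(\Delta_t^i/i!)_{i=1}^k,$$

$$(T_{w_t,\beta}\mathbf h)(e_t(\beta))=F(T_{w_t,\beta}\mathbf h)+\dot U_t+O(|\Delta_t|).$$

Here $U_t$ and $\dot U_t$ are the deviations of the left sides from their conditional means given $\mathcal F_{t-1}$. They are martingale differences with bounded conditional second moments.

The derivative of $\mathbf h(e_t(b))$ at $b=\beta$ is $-(T_{w_t,\beta}\mathbf h)(e_t(\beta))$. Thus

$$(4.2)\qquad \mathbf h(e_t(\beta^*))-F^*\mathbf h=-D_t(\theta^*-\theta)+B_ta_t+U_t-\dot U_t(\beta^*-\beta)+R_t,$$

where $n^{-1}\sum|R_t|=O_p(r_n^{k+1}+\rho_nr_n)$.

Let $\vartheta$ collect $\beta$, the restriction of $F$ to $\mathcal H_{r+1}$, and $W$. Let $\vartheta_0$ be its limiting value. Write $A(w,\vartheta)=D'Q$ and $A_t^*=A(w_t,\vartheta^*)$. On a small ball about $\vartheta_0$, each derivative of $A$ in $\vartheta$ is bounded uniformly in $w$. We multiply (4.2) by $A_t^*$, average, and treat the terms in turn.

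First, $\hat\Gamma=n^{-1}\sum A_t^*D_t^*$ converges in probability to $\Gamma=\int D'QD\,dG$, which is nonsingular by Lemma 4.3. Also $n^{-1}\sum A_t^*D_t=\hat\Gamma+O_p(\rho_n)$.

Second, $A_t^*B_t^*=0$ exactly. Hence

$$\frac1n\sum A_t^*B_ta_t=\frac1n\sum A_t^*(B_t-B_t^*)a_t=O_p(\rho_nr_n).$$

Third, consider $Z_n(\vartheta)=n^{-1/2}\sum A(w_t,\vartheta)U_t$. By martingale orthogonality, $Z_n$ and each of its derivatives have bounded second moments on the ball. Sobolev's inequality shows that the $C^1$ norm of $Z_n$ on the ball is $O_p(1)$. Thus $Z_n(\vartheta^*)=Z_n(\vartheta_0)+o_p(1)$. The same argument bounds the term in $\dot U_t$ by $O_p(\rho_nn^{-1/2})$.

Substituting in (2.4), we obtain

$$(4.3)\qquad \theta^{**}-\theta=n^{-1/2}\Gamma^{-1}Z_n(\vartheta_0)+o_p(n^{-1/2})+O_p(r_n^{k+1}+\rho_nr_n).$$

*Iteration.* By induction from (4.3), the error after $j\le k$ updates is $O_p(n^{-1/2}+r_n^{j+1})$. This proves (3.1). In the last update the remainder in (4.3) is $o_p(n^{-1/2})+O_p(r_n^{k+1})$.

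*Limit distribution.* The martingale difference $U_t-\{\mathbf h(\varepsilon_t)-F\mathbf h\}$ has conditional second moment at most $C\Delta_t^2$. The $\Delta_t$ are bounded, so $E(n^{-1}\sum|\Delta_t|)\to0$. We may therefore replace $U_t$ by $\mathbf h(\varepsilon_t)-F\mathbf h$ in $Z_n(\vartheta_0)$.

The conditional variance of the resulting sum converges to $\int D'Q\Omega QD\,dG$. Uniform integrability of $\varepsilon_t^4$ gives the Lindeberg condition. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) yields (3.2).

Finally, replacing $\varepsilon_t$ by $e_t(\tilde\beta)$ changes each $h_i$ and each product $h_ih_j$ by at most $C(1+\varepsilon_t^4)(|\Delta_t|+|\tilde\beta-\beta|)$. The average of this bound is $o_p(1)$, since $\varepsilon_t$ is independent of $\Delta_t$. Hence $\hat\Omega\to\Omega$ and $\hat\Sigma\to\Sigma$ in probability. □

**Proof of Theorem 3.2.** Let $\mathcal F_{t-1}$ be generated by $z_1,\dots,z_t$ and $\varepsilon_1,\dots,\varepsilon_{t-1}$. Then (A1) holds. In this model

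$$\pi=-2\lambda V^{1/2}g'(V),\qquad \chi=\frac{(x',g(V))'}{2V^{1/2}} .$$

For the stated functions $g$ the pivot is strictly monotone in $V$, so (A3) holds.

It remains to verify (A2). Let $N_t$ be the number of observations averaged in (2.5). Let $P_t(z)$ be the probability of the window about $z$. Given $z_t$, the count $N_t$ is binomial with $t-1$ trials, so

$$E\{(N_t+1)^{-1}\mid z_t\}\le\frac1{tP_t(z_t)} .$$

Partitioning $[0,1]^d$ into cubes of side at most $t^{-\nu}$ shows that $E\{1/P_t(z_t)\}\le Ct^{\nu d}$.

The functions $M_j(z)=E(y_t^j\mid z_t=z)$, $j=1,2$, are bounded and Hölder of order $s$. The corresponding conditional variances are bounded. Given the $z_i$, and if $N_t\ge1$, the error $\hat M_{jt}-M_j(z_t)$ therefore has mean $O(t^{-\nu s})$ and variance $O(1/N_t)$. Truncation gives

$$|\hat V_t-V_t|\le C\min\Big\{1,\ \sum_{j=1}^2|\hat M_{jt}-M_j(z_t)|\Big\}.$$

We have $\min(1,|u|)^{k+1}\le u^2$ and $P(N_t=0)\le E(N_t+1)^{-1}$. It follows that

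$$E|\hat V_t-V_t|^{k+1}\le C\big(t^{-\nu s(k+1)}+t^{\nu d-1}\big)\le Ct^{-c}$$

for some $c\in(1/2,1)$. The first part of (A2) thus holds with $r_n=n^{-c/(k+1)}$, and $r_n^{k+1}=o(n^{-1/2})$.

With $q_t=(x_t',g(\hat V_t))'$,

$$(4.4)\qquad \tilde\beta-\beta=\Big(\sum q_tq_t'\Big)^{-1}\sum q_t\Big[V_t^{1/2}\varepsilon_t+\lambda\{g(V_t)-g(\hat V_t)\}\Big].$$

The matrix $n^{-1}\sum q_tq_t'$ has a nonsingular limit. The terms $q_tV_t^{1/2}\varepsilon_t$ are martingale differences that obey the central limit theorem. Hence $\tilde\beta-\beta=O_p(n^{-1/2}+|\lambda|r_n)$, which completes (A2). All these bounds are uniform along the stated sequences, and Theorem 3.1 applies. □

**Proof of Theorem 3.3.** We adapt the moment-matching construction of Shen et al. (2020). Put $\omega=n^{-2/(4s+d)}$ and $\delta=c_0\omega^s$, with $c_0\le1$ to be chosen.

Take $\varphi\in C_c^\infty((-1,1)^d)$ with $\sum_{j\in\mathbb Z^d}\varphi^2(z-j)=1$. Choose $q\ge2$ so large that $n\delta^{q+1}\to0$. Let $\xi$ and the $\xi_j$ be i.i.d. bounded variables whose first $q$ moments are those of $N(0,1)$; Gauss–Hermite quadrature provides such a law. Define

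$$Z(z)=\sum_j\xi_j\,\varphi(z/\omega-j).$$

For every $z$, the first $q$ moments of $Z(z)$ equal those of $\xi$. The function $\delta Z$ is bounded in $C^s$ and tends to zero uniformly.

Let $p_{z,u}$ be the normal density with variance $V(z,u)$ and mean $g(V(z,u))$, where

$$V(z,u)=V_0(z)\exp(2u)\ \text{ in (a)},\qquad V(z,u)=V_0(z)+uV_0(z)^{1/2}\ \text{ in (b)}.$$

Under $P_1$, first draw $Z$ and then draw $y_t$ from $p_{z_t,\delta Z(z_t)}$. This is a mixture of processes with $\lambda=1$ and normal errors. Under $P_0$, the observations are i.i.d. with conditional density $Ep_{z,\delta\xi}$.

The process $P_0$ also belongs to the model.

- In (a), $y=V_0^{1/2}\zeta$, where $\zeta=\exp(\delta\xi)(1+\varepsilon)$, with $\varepsilon$ standard normal, is independent of $z$. Its coefficient is $\lambda=E\zeta/(\operatorname{var}\zeta)^{1/2}$.
- In (b), the conditional mean is $V_0$ and the conditional variance is $(1+\delta^2)V_0$. Its coefficient is $\lambda=1/(1+\delta^2)$.

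In both cases $\lambda=1-\delta^2+o(\delta^2)$. Let $\mathcal Q_n$ consist of $P_0$ and the components of $P_1$. It has the stated properties.

Condition on the $z_t$, and join two observations when their sup-norm distance is below $2\omega$. Both conditional laws factor over the connected components of this graph. Since $s<d/4$, there is a fixed $K$ with $n(n\omega^d)^K\to0$. Counting trees on $K+1$ points shows that, with probability tending to one, no component has more than $K$ points.

On a component with one point, Taylor's theorem and the matching moments bound the $L^1$ distance by $C\delta^{q+1}$. This also bounds the squared Hellinger distance.

On a component with between 2 and $K$ points, divide either density by $\prod_tp_{z_t,0}$. The normal likelihood ratio is a smooth function of the perturbations near zero, with values in $L^2(\prod_tp_{z_t,0})$. The perturbations have mean zero, so each ratio is $1+O(\delta^2)$ in that space. The squared Hellinger distance is thus at most $C\delta^4$.

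The expected number of edges is at most $Cn^2\omega^d$. Summing over components, the squared Hellinger distance between $P_0$ and $P_1$ is at most

$$Cn\delta^{q+1}+Cn^2\omega^d\delta^4+o(1)=Cc_0^4+o(1).$$

For small $c_0$ the total variation distance is eventually at most $1/2$. Any estimator then errs by at least $\delta^2/3$, with probability at least $1/4$, under $P_0$ or under $P_1$. This gives (3.3). □

**Proof of Theorem 3.4.** *Upper bound.* Every sequence of processes from $\mathcal N_n$ meets the conditions of Theorem 3.1, with $r_n=n^{-\alpha}$ and, for example, $\tilde\beta=\beta_0$. It is therefore enough to prove the assertion about $\Sigma_\beta$.

Let $Q_0$ be the matrix in braces in (2.3), with $W=\Omega^{-1}$. Then $Q_0\Omega Q_0=Q_0$. By Lemma 4.3(i) and dominated convergence, $\Sigma\to(\int D'Q_0D\,dG)^{-1}$ as $\tau\to0$. Denote the $\beta$-block of this limit by $I_{k,M}^{-1}$.

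Let $\Pi_M$ be the projection of $L^2(f)$ onto $\mathcal H_0$. Differentiating expectations gives

$$\langle h,S_i(w)\rangle=F(T_{w,i}h),\qquad \langle h,S_\beta(w)'\rangle=F(T_{w,\beta}h).$$

For any $S$ with mean zero, $\langle\mathbf h,S\rangle'\Omega^{-1}\langle\mathbf h,S\rangle=\|\Pi_MS\|^2$. The column space of $E_0$ consists of the vectors $\langle\mathbf h,\psi\rangle$ with $\psi\in\mathcal H_0$ and $\psi\perp\mathcal P_2$.

Let $P_{w,M}$ be the projection onto the span of $\Pi_MS_1(w),\dots,\Pi_MS_k(w)$. The formula for a partitioned inverse now gives

$$(4.5)\qquad b'I_{k,M}b=\min_{\psi\perp\mathcal P_2}\int\big\|(I-P_{w,M})(\Pi_Mb'S_\beta(w)+\psi)\big\|^2dG .$$

We need not restrict $\psi$ to $\mathcal H_0$, because a component orthogonal to $\mathcal H_0$ only adds its squared norm. Since $\Pi_M$ is a contraction, $I_k\ge I_{k,M}>0$.

Almost surely the centres are dense in $\mathbb R$. If $S\in L^2(f)$ is orthogonal to every $\varphi_{u_j}$, the convolution of $Sf$ with a Gaussian vanishes, and so $S=0$. Thus $\Pi_M\to I$ strongly. By Lemma 4.3(i), the $S_i(w)$ are linearly independent for almost every $w$. For such $w$, $P_{w,M}$ converges in norm to the projection $P_w$ onto their span.

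The operator $\bar P=\int P_w\,dG$ is positive with trace $k$, hence compact. Suppose that $\psi\perp\mathcal P_2$ and $\langle\psi,\bar P\psi\rangle=\|\psi\|^2$. Then $\psi$ lies in the span of the $S_i(w)$ for almost every $w$. Lemma 4.3(ii) gives $\Pi_M\psi=0$ for all large $M$, so $\psi=0$. By compactness there is $c_1>0$ such that

$$\int\|(I-P_w)\psi\|^2dG\ge c_1\|\psi\|^2\qquad\text{for all }\psi\perp\mathcal P_2 .$$

For large $M$ the same bound holds for $P_{w,M}$, with $c_1/2$. The minimizers in (4.5) therefore stay bounded. The objective in (4.5) converges to that in (3.5), uniformly on bounded sets of $\psi$. Hence $I_{k,M}\to I_k$.

*Lower bound.* Put $\delta=n^{-\alpha}$. Choose polynomials $q_1,\dots,q_k$ with

$$\int_{-1}^1v^jq_i(v)\,dv=i!\,1\{i=j\},\qquad 0\le j\le k .$$

Consider local parameters $\zeta=(b,\phi,a)$. Here $\phi\in C_c^\infty$ has $\int e^j\phi(e)\,de=0$ for $j=0,1,2$, and $a_1(z),\dots,a_k(z)$ are step functions on dyadic cubes.

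Given $z$, let $U$ have an atom of mass $1/2$ at zero, with its remaining mass on $[-1,1]$ given by the density

$$\frac14+n^{-1/2}\sum_{i=1}^ka_i(z)\,\delta^{-i}q_i(v).$$

This is a probability law for large $n$, since $\alpha k<1/2$. Generate $y$ from (2.1) with parameter $\beta_0+b/\sqrt n$, with $\eta=\eta_0(z)+\delta U$, and with error density $f+\phi/\sqrt n$. Let $p_{n,\zeta}$ be the density of $y$ given $z$, after standardizing $y$ at $(\beta_0,\eta_0)$.

Change first the law of $U$, and then $\beta$ and $f$. Taylor's theorem and (3.4) give, in $L^2(f\,de\,dz)$,

$$\sqrt n\,\frac{p_{n,\zeta}-p_{n,0}}{f}\to S_\zeta=b'S_\beta+\frac\phi f+\sum_ia_iS_i,\qquad \frac{p_{n,\zeta}}f\to1 .$$

The atom at zero ensures that $p_{n,0}\ge f/2$. It follows that

$$\sqrt n\big(p_{n,\zeta}^{1/2}-p_{n,0}^{1/2}\big)\to\tfrac12S_\zeta f^{1/2}\quad\text{in }L^2(de\,dz).$$

Put $Y_t=2\{(p_{n,\zeta}/p_{n,0})^{1/2}-1\}$, evaluated at observation $t$. Under $p_{n,0}$ the $Y_t$ satisfy the Lindeberg condition, $nEY_t^2\to\|S_\zeta\|^2$, and $EY_t=-EY_t^2/4$. The log likelihood ratio is therefore

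$$\sum_t(Y_t-EY_t)-\tfrac12\|S_\zeta\|^2+o_p(1).$$

For finitely many $\zeta$, the sums are jointly asymptotically normal with covariances $\langle S_\zeta,S_{\zeta'}\rangle$.

We apply the local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5). In such a limit experiment, it bounds the risk for a continuous linear functional from below by the risk of a centred normal variable whose variance is the squared norm of the functional. For the functional $c'b$ this variance is

$$\sup_\zeta\frac{(c'b)^2}{\|S_\zeta\|^2}=c'I_k^{-1}c .$$

The equality holds because the functions $\phi/f$ are dense in $\mathcal P_2^\perp$, and because the minimizing $a$ in (3.5) can be truncated and then approximated by step functions.

It remains to replace the random $U$ by a function of $z$. Divide $[0,1]^d$ into at least $n^3$ equal dyadic cubes, and draw $U$ once, independently, on each cube. For large $n$ this defines a prior on $\mathcal N_n$. With probability at least $1-1/n$, the $z_t$ fall in distinct cubes. The mixed law of the data is thus within $1/n$, in total variation, of the product law just studied. The lower bound in (3.6) follows.

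*Infinitely many steps.* For normal $f$, $S_i(w)$ is a polynomial of degree at most $2i$, and $S_\beta(w)$ is linear. Fix $k$, and let $b$ minimize $b'I_kb$ subject to $c'b=1$. The minimum equals $1/(c'I_k^{-1}c)$. The minimizing $\psi$ in (3.5) lies in $\mathcal P_{2k}$. So the minimizing residual $R_w$ is a polynomial with mean zero.

Suppose that $b'I_jb=b'I_kb$ for all $j>k$. Then, for almost every $w$, $R_w$ is orthogonal to every $S_i(w)$. The function

$$v\mapsto E\,R_w\!\left(\frac{\lambda(v-V)+v^{1/2}\varepsilon}{V^{1/2}}\right)$$

then vanishes at $v=V$ together with all its derivatives. Since $\lambda\ne0$, it is a polynomial in $v$ of the same degree as $R_w$. Hence $R_w=0$ almost everywhere, contrary to $I_k>0$. So $c'I_j^{-1}c>c'I_k^{-1}c$ for some $j>k$. □

## 5. Applications

### 5.1 Earnings and their variability

Singh, Ullah and Carter regressed earnings on a quadratic in experience and on the estimated conditional variance, holding schooling fixed. In our notation $x=(1,z,z^2)'$ and $g(V)=V$. Their regression, run with (2.5), supplies the starting value $\tilde\beta$.

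Under the conditions of Theorem 3.2, the variance may depend on any fixed number of further characteristics without loss of the √n rate. A Lipschitz variance function of $d$ variables requires $k=d$ updates. It requires neither a higher-order kernel nor a density for the conditioning variables.

### 5.2 Risk premia in time series

Theorem 3.1 needs no mixing condition. Let $(x_t,V_t)$ be stationary, ergodic and bounded, with $V_t$ bounded away from zero, and let the innovations be i.i.d. and independent of the past. Any truncated one-step forecast may then serve as $\hat V_t$, subject to (A2). The true variance may depend on information that the econometrician does not observe, so long as the forecast error meets that condition.

The choice of risk term now has a statistical consequence. For $g(V)=V$ and $g(V)=\log V$, the pivots are $-2\lambda V^{1/2}$ and $-2\lambda V^{-1/2}$. They have no atoms if $\lambda\ne0$ and $V_t$ has none. For $g(V)=V^{1/2}$ the pivot is the constant $-\lambda$, and Theorem 3.3(a) shows that the curse of dimensionality returns, even in independent samples. If instead the premium is $(x_t'\beta)V_t^{1/2}$, the pivot is $-x_t'\beta$. Condition (A3) then holds whenever this index has no atoms and $Ex_tx_t'$ is nonsingular.

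All these results are asymptotic, with $k$ fixed. The number of test functions grows with $k$, and we have not studied the performance of the estimator in small samples.

## References

Aronow, P. M. and P. Lopatto (2026), "Nearly-Minimax Variance Estimation under Rough Random Design," arXiv:2607.13170.

Balakrishnan, S., E. H. Kennedy and L. Wasserman (2023), "The Fundamental Limits of Structure-Agnostic Functional Estimation," arXiv:2305.04116.

Belomestny, D. and V. Panov (2018), "Semiparametric Estimation in the Normal Variance-Mean Mixture Model," *Statistics* 52, 571–589.

Bonhomme, S., K. Jochmans and M. Weidner (2024), "A Neyman-Orthogonalization Approach to the Incidental Parameter Problem," arXiv:2412.10304.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018), "Double/Debiased Machine Learning for Treatment and Structural Parameters," *Econometrics Journal* 21, C1–C68.

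Engle, R. F., D. M. Lilien and R. P. Robins (1987), "Estimating Time Varying Risk Premia in the Term Structure: The ARCH-M Model," *Econometrica* 55, 391–407.

Evdokimov, K. S. and A. Zeleneev (2023), "Simple Estimation of Semiparametric Models with Measurement Errors," arXiv:2306.14311.

Gaunt, R. E., G. Mijoule and Y. Swan (2019), "An Algebra of Stein Operators," *Journal of Mathematical Analysis and Applications* 469, 260–279.

Hall, P. and C. C. Heyde (1980), *Martingale Limit Theory and Its Application*, New York, Academic Press.

Jin, J., L. Mackey and V. Syrgkanis (2025), "It's Hard to Be Normal: The Impact of Noise on Structure-Agnostic Estimation," arXiv:2507.02275.

Mackey, L., V. Syrgkanis and I. Zadik (2018), "Orthogonal Machine Learning: Power and Limitations," *Proceedings of the 35th International Conference on Machine Learning*.

Newey, W. K. (1994), "The Asymptotic Variance of Semiparametric Estimators," *Econometrica* 62, 1349–1382.

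Pagan, A. and A. Ullah (1988), "The Econometric Analysis of Models with Risk Terms," *Journal of Applied Econometrics* 3, 87–105.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009), "Semiparametric Minimax Rates," *Electronic Journal of Statistics* 3, 1305–1321.

Shen, Y., C. Gao, D. Witten and F. Han (2020), "Optimal Estimation of Variance in Nonparametric Regression with Random Design," *Annals of Statistics* 48, 3589–3618.

Singh, R. S., A. Ullah and R. A. L. Carter (1985), "Nonparametric Inference in Econometrics," Technical Report No. 7, Centre for Decision Sciences and Econometrics, University of Western Ontario.

van der Vaart, A. W. and J. A. Wellner (1996), *Weak Convergence and Empirical Processes*, New York, Springer.

Waterman, R. P. and B. G. Lindsay (1996), "Projected Score Methods for Approximating Conditional Scores," *Biometrika* 83, 1–13.
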